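\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\fee}{\mathrm{fee}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\inlinehead}[1]{\smallskip\noindent\textbf{#1:}}

\begin{document}

\title{Routing Fees and the Price of Anarchy\\ of Lightning Creation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Payment channel networks are built by selfish users who pay for channels, pay fees on their own transactions, and earn fees by forwarding those of others. We determine how inefficient the resulting pure Nash equilibria can be. In our model, $n$ users must form a connected network. They open channels of unlimited capacity unilaterally at a common price $\ell$, senders pay $a$ per hop, and each intermediary earns $b\le a$.
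For every fixed traffic matrix and $b>0$, we show that in equilibrium all payments together make only $O(\ell n/b)$ hops beyond two per payment. We deduce that the worst price of anarchy over all fixed traffic matrices is $\Theta(\log n/\log\log n+\min\{a/b,\sqrt n\})$. Paying a constant share of the fees to the intermediaries thus lowers it from $\Theta(\sqrt n)$ to $\Theta(\log n/\log\log n)$, and to a constant if the matrix has product form.
We also treat the model of Avarikioti, Lizurej, Michalak and Yeo, in which traffic follows a Zipf law on degree ranks and changes with the network. For every fixed exponent and fixed ratio $a/b$, all equilibria have diameter $O(1+\ell/b)$ and the price of anarchy is constant.
\end{abstract}

\section{Introduction}
A blockchain can record only a small number of transactions per second. Payment channel networks (PCNs) such as Lightning~\cite{lightning} avoid this limit by letting two users fund a channel once and then settle many payments privately. Users without a common channel pay along a path, and each intermediary on it takes a fee.

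No planner designs such a network. Each user compares the price of a channel with the fees it would save her and the fees it would earn her. Avarikioti et al.~\cite{creation,ride} formalised this as a network creation game with uniform traffic. Avarikioti, Lizurej, Michalak and Yeo~\cite{lcg} argued that real traffic is far from uniform, and let each user choose receivers by a Zipf law on their degree ranks.

The basic question about these games is \emph{whether selfish users build a good network}, one with short routes and few superfluous channels. So far, the answers mostly concern particular topologies. For Zipf traffic, \cite{lcg} examines the star, the path and the circle. It also asks how large the diameter of a stable network can be, and gives a first bound that depends on the least likely transaction along a path. For uniform traffic, \cite{ride} bounds the price of anarchy of a normalised cost by $O(n)$, and by a constant at the two ends of the parameter range. We know of no bound on the price of anarchy of these games under non-uniform traffic.

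Games without routing revenue give little reason for optimism. The price of anarchy of the classical game of Fabrikant et al.~\cite{fabrikant} was recently shown to be unbounded, although its traffic is uniform~\cite{alimi}. With general traffic it grows polynomially, as we shall see.

We show that routing revenue changes this picture. A sender shortens a route only if her own payments justify a channel, whereas an intermediary is paid by everyone who uses her shortcut. She collects just one fee per payment, however many hops she saves, so a single deviation cannot account for the cost of a long route. Our main tool overcomes this obstacle. In every connected graph we find a weighted family of shortcuts, of total size $O(n)$, which undercuts each route of three or more hops as many times as it has hops.

Our results concern pure equilibria of $n$ users who must stay connected. Channels have unlimited capacity and are opened unilaterally at price $\ell$. Senders pay $a$ per hop, intermediaries earn $b\le a$, and the social cost is the total spent on channels and fees. We contribute the following.

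\begin{itemize}
\item \emph{A bound on fees for all traffic.} For every fixed traffic matrix and $b>0$, the payments in a stable network make $O(\ell n/b)$ hops in total beyond two per payment (Theorem~\ref{thm:fees}).

\item \emph{The price of anarchy, up to constant factors.} Its worst value over all fixed traffic matrices is
\[
\Theta\Big(\frac{\log n}{\log\log n}+\min\Big\{\frac ab,\sqrt n\Big\}\Big).
\]
Over matrices of product form, which include uniform traffic and every fixed popularity distribution, it is $\Theta(\min\{a/b,\sqrt n\})$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

\item \emph{Diameter and efficiency in the Zipf model.} In the model of~\cite{lcg} with equal sending rates, a fixed exponent and a fixed ratio $a/b$, every stable network has diameter $O(1+\ell/b)$ and costs $O(1)$ times the optimum. This holds for all $n$ and $\ell$, and takes into account that deviations change the ranks (Theorem~\ref{thm:zipf}).
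\end{itemize}

\section{The Model}\label{sec:model}
We use the game of~\cite{ride,lcg} and allow more general traffic.

\subsection{Networks and routes}
A network is a simple undirected graph $G=(V,E)$ on $n\ge3$ users, in which each edge (channel) is owned by one of its endpoints. We write $d(x,y)$ for the distance, $d(x,S)$ for the distance to a set, with $d(x,\emptyset)=\infty$, and $B(x,r)$ for the closed ball of radius $r$. Payments follow uniformly random shortest paths. As in the equilibrium analyses of~\cite{ride,lcg}, capacities never block a payment. Let $\sigma_u(x,y)$ be the fraction of shortest $x$--$y$ paths that have $u$ as an interior vertex.

\subsection{Transactions}
User $x$ pays user $y\ne x$ at rate $w_{xy}\ge0$. We put $W_x=\sum_y w_{xy}$ and $W=\sum_xW_x$.

\inlinehead{Fixed traffic}
The matrix $w$ is arbitrary and does not depend on $G$. It has \emph{product form} if $w_{xy}=N_xq_y$ for all $x\neq y$, for some non-negative vectors $N$ and $q$.

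\inlinehead{Zipf traffic}
Fix $s\ge0$. In a graph $\Gamma$, let $\alpha(y)$ be the number of vertices of degree larger than $\deg y$, and $\beta(y)$ the number of degree at least $\deg y$. Vertices of equal degree share their ranks, so the rank factor of $y$ is
\begin{equation}\label{eq:rank}
z_\Gamma(y)=\frac1{\beta(y)-\alpha(y)}\sum_{k=\alpha(y)+1}^{\beta(y)}k^{-s}.
\end{equation}
Following~\cite{lcg}, a sender $x$ ranks the other users in $G-x$:
\[
w_{xy}=z_{G-x}(y)/H,\qquad H=\textstyle\sum_{k=1}^{n-1}k^{-s}.
\]
Thus every user sends at rate $W_x=1$. The rates are recomputed after a deviation. The deviator's own sending rates do not change, since they do not depend on her channels.

\subsection{Utility and stability}
Fix $\ell>0$, $a>0$ and $0\le b\le a$, and read $a/0$ as $\infty$. Let
\[
\rev(u)=\sum_{x,y}w_{xy}\sigma_u(x,y),\quad
\fee(u)=\sum_yw_{uy}d(u,y).
\]
A user $u$ who owns $k_u$ channels has utility
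\[
\mathcal U_u=b\cdot\rev(u)-a\cdot\fee(u)-\ell k_u .
\]
In a disconnected network all utilities are $-\infty$. A \emph{deviation} of $u$ closes any of the channels she owns and opens any number of new ones, which she then owns. Primes denote quantities after a deviation. A network is \emph{stable}, that is, a pure Nash equilibrium, if no deviation increases the deviator's utility. Any user can connect the network, so stable networks are connected.

\inlinehead{Social cost}
The total number of hops is $\Delta=\sum_{x,y}w_{xy}d(x,y)$. A path of length $d$ has $d-1$ intermediaries, so
\begin{equation}\label{eq:sum}
\sum_u\fee(u)=\Delta,\qquad \sum_u\rev(u)=\Delta-W.
\end{equation}
As in~\cite{fabrikant}, the social cost is $\SC(G)=\ell|E|+a\Delta$. Let $\OPT$ be its minimum over connected networks. The \emph{price of anarchy} is the largest ratio $\SC(G)/\OPT$ of a stable network. Put $Z=\ell(n-1)+aW$. Every connected network costs at least $Z$, and a star shows that
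\begin{equation}\label{eq:opt}
Z\le\OPT\le\ell(n-1)+2aW.
\end{equation}

\inlinehead{Other conventions}
One may prefer the net cost $-\sum_u\mathcal U_u=\ell|E|+aW+(a-b)(\Delta-W)$. It lies between $Z$ and $\SC$, so our upper bounds hold for it too. Our lower bounds also do, as we note after their proof. Both costs charge for the first hop, like the utility function of~\cite{lcg}. Making that hop free changes the cost ratios but not the stable networks.

In the analysis of the star in~\cite{lcg}, both endpoints pay $\ell$ for a channel and either may close it. A network that is stable under this rule is stable under ours for every choice of owners. Our upper bounds therefore carry over, with a factor of at most two in the cost.

We will use three elementary facts.

\begin{lemma}\label{lem:basic}
Let $G$ be connected.
\begin{enumerate}
\item[(i)] For each integer $t\ge1$ there is a set $Y_t$ of at most $1+n/t$ vertices with $d(v,Y_t)\le t-1$ for all $v$.
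\item[(ii)] If $u$ only opens channels, then no distance increases and no $\sigma_u(x,y)$ decreases. If $x,y\ne u$ and $d'(x,y)<d(x,y)$, then $\sigma'_u(x,y)=1$.
\item[(iii)] Let $G$ be stable. If a deviation of $u$ closes $k$ channels, opens at most $k'$ and keeps the network connected, then
\[
\ell k\le \ell k'+a\big(\fee'(u)-\fee(u)\big)+b\cdot\rev(u).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), which is classical~\cite{meir}, group the vertices of a rooted spanning tree by their depth modulo $t$, and take the root together with the smallest group. For (ii), every path that uses a new channel contains $u$. If $d(x,y)$ drops, all shortest paths are of this kind. Otherwise all old shortest paths remain shortest, and only paths through $u$ are added. Part (iii) is the stability condition combined with $\rev'(u)\ge0$.
\end{proof}

\section{Attachment strategies that undercut long routes}\label{sec:shortcuts}
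We say that a set $S\subseteq V$ \emph{undercuts} the pair $(x,y)$ if
\[
d(x,S)+2+d(y,S)<d(x,y).
\]
A third user who attaches to all of $S$ then carries every payment from $x$ to $y$. In this section traffic is fixed, and $w(S)$ denotes the total rate of the ordered pairs that $S$ undercuts. We first bound $w(S)$ in a stable network and then choose the sets $S$.

\subsection{The value of one shortcut}
A user gains nothing from attracting payments that she already carries. We avoid this problem by testing two users who never carry the same payment.

\begin{lemma}\label{lem:two}
With fixed traffic, every stable network satisfies $b\cdot w(S)\le2\ell|S|$ for all $S\subseteq V$.
\end{lemma}
\begin{proof}
Let $\eta_u(x,y)$ be the fraction of shortest $x$--$y$ paths that contain $u$ as a vertex other than $x$. Let $u$ open all missing channels to $S\setminus\{u\}$, at a cost of at most $\ell|S|$. By Lemma~\ref{lem:basic}(ii), she loses on no pair.

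On an undercut pair she gains at least $bw_{xy}(1-\eta_u(x,y))$. Indeed, if $u\notin\{x,y\}$, her share rises from $\eta_u(x,y)$ to $1$. If $u=x$, she saves at least $aw_{xy}\ge bw_{xy}$. If $u=y$, the claimed gain is zero. Stability gives
\begin{equation}\label{eq:eta}
b\sum_{(x,y)\text{ undercut}}w_{xy}\big(1-\eta_u(x,y)\big)\le\ell|S|.
\end{equation}
Choose $u_1,u_2$ at maximum distance in $G$. A shortest $x$--$y$ path containing both has them as its ends, so one of them is $x$. Hence $\eta_{u_1}(x,y)+\eta_{u_2}(x,y)\le1$. Adding~\eqref{eq:eta} for $u_1$ and $u_2$ proves the lemma.
\end{proof}

\subsection{A family of shortcuts of linear size}
The set $Y_t$ undercuts every pair at distance more than $2t$. Applying Lemma~\ref{lem:two} to all these sets gives $\Delta\le2W+O(\ell n\log n/b)$, because each of the $\log n$ distance scales contributes $O(\ell n/b)$. To remove the logarithm, we distinguish two kinds of regions. Where the graph grows slowly, small local sets undercut all the routes that pass through. Where it grows quickly, few representatives suffice at the next scale.

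\begin{theorem}\label{thm:family}
For every connected graph on $n$ vertices, one can compute in polynomial time sets $S_i\subseteq V$ and weights $\theta_i>0$ such that
\begin{enumerate}
\item[(a)] $\sum_i\theta_i|S_i|\le2^{16}n$, and
\item[(b)] for every pair with $d(x,y)\ge3$, the sets that undercut $(x,y)$ have total weight at least $d(x,y)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Scales.} Let $L_0=1$ and $\rho_0=0$. For $j\ge0$ put
\begin{align*}
\Lambda_j&=2^{j+5}, & L_{j+1}&=\Lambda_jL_j, & \rho_{j+1}&=3L_{j+1},\\
K_j&=2^{j+8}, & R_j&=L_{j+1}+2\rho_j, & g_j&=2\rho_j+3.
\end{align*}
We have $g_0=3$, and $g_j=6L_j+3$ with $L_j\ge32$ for $j\ge1$. Also $5\rho_j\le15L_j\le L_{j+1}$. Therefore
\begin{equation}\label{eq:scales}
g_j\le7L_j,\qquad \rho_j+2R_j\le\rho_{j+1}.
\end{equation}

\emph{Construction.} Let $X_0=V$. For $m\in X_j$ let $T_j(m)=X_j\cap B(m,R_j)$. Call $m$ \emph{crowded} at level $j$ if $|T_j(m)|>K_j$, and \emph{sparse} otherwise. Let $X_{j+1}$ be a maximal set of crowded points of $X_j$ at pairwise distances greater than $2R_j$. The sets $T_j(m)$ with $m\in X_{j+1}$ are disjoint, so
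\[
|X_{j+1}|\le|X_j|/K_j .
\]
In particular, only $O(\log n)$ levels are non-empty. For each such level $j$, the family contains
\begin{itemize}
\item the \emph{global set} $X_j$, with weight $9L_{j+1}$;
\item for each sparse $m\in X_j$, the \emph{local set} $T_j(m)$, with weight $2L_{j+1}$.
\end{itemize}
A set that arises several times is listed each time.

\emph{Proof of (a).} Let $Q_j=|X_j|K_jL_{j+1}$. Level $j$ contributes at most $|X_j|L_{j+1}(9+2K_j)\le3Q_j$ to the sum. Now $Q_0=2^{13}n$ and
\[
Q_{j+1}\le\frac{K_{j+1}\Lambda_{j+1}}{K_j^2}\,Q_j=\frac{Q_j}2 .
\]
The sum is thus at most $3\cdot2^{14}n\le2^{16}n$.

\emph{Proof of (b).} Call a vertex $v$ \emph{$j$-near} if $d(v,X_j)\le\rho_j$. Every crowded point of $X_j$ is within $2R_j$ of $X_{j+1}$, by maximality. So~\eqref{eq:scales} gives:
\begin{enumerate}
\item[(A)] If $v$ is not $(j+1)$-near, then every $m\in X_j$ within $\rho_j$ of $v$ is sparse at level $j$.
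\end{enumerate}
Fix a shortest path $P=(v_0,\dots,v_d)$ from $x$ to $y$, with $d\ge3$. We also have:
\begin{enumerate}
\item[(B)] If $k-i\ge g_j$ and both $v_i$ and $v_k$ are within $\rho_j$ of a set $S$, then $S$ undercuts $(x,y)$.
\end{enumerate}
Indeed, $d(x,S)+2+d(y,S)\le i+(d-k)+2\rho_j+2<d$.

Starting at $v_0$, cut $P$ into \emph{$j$-blocks} of $L_j$ consecutive vertices, and ignore the remainder of fewer than $L_j$ vertices. Each $(j+1)$-block consists of $\Lambda_j$ many $j$-blocks. A $j$-block is \emph{clear} if it has no $j$-near vertex. Let $c_j$ be the number of vertices in clear $j$-blocks. All vertices are $0$-near, so $c_0=0$.

A subpath of $P$ is \emph{$j$-wide} if it contains two $j$-near vertices at distance at least $g_j$. If it is not, its $j$-near vertices lie among $g_j\le7L_j$ consecutive vertices. Hence:
\begin{enumerate}
\item[(C)] In a subpath that is not $j$-wide, all but at most $8$ of the $j$-blocks are clear.
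\end{enumerate}

Call a $(j+1)$-block \emph{good} if it is clear and $j$-wide, and let $h_j$ be the number of vertices in good $(j+1)$-blocks. In each good block choose $j$-near vertices $v_i,v_k$ with $k-i\ge g_j$, and choose $m,m'\in X_j$ within $\rho_j$ of $v_i,v_k$ respectively. By (A), $m$ is sparse. Since $d(m,m')\le L_{j+1}+2\rho_j=R_j$, the local set $T_j(m)$ contains both points. By (B), it undercuts $(x,y)$.

Different good $(j+1)$-blocks yield different points $m$. Indeed, a later block lies beyond $v_k$, so all its vertices are at distance more than $2\rho_j$ from $v_i$. Each good block has $L_{j+1}$ vertices and its local set has weight $2L_{j+1}$. Consequently, the local sets that undercut $(x,y)$ have total weight at least $2\sum_jh_j$.

Applying (C) to the clear $(j+1)$-blocks that are not good gives
\[
c_j\ge(1-8/\Lambda_j)(c_{j+1}-h_j).
\]
Let $\pi_j=\prod_{i<j}(1-8/\Lambda_i)$. As $\sum_i8/\Lambda_i=1/2$, we have $1/2\le\pi_j\le1$. Multiplying the last display by $\pi_j$ yields $\pi_{j+1}c_{j+1}\le\pi_jc_j+h_j$. Since $c_0=0$, it follows that
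\begin{equation}\label{eq:clear}
c_k\le2\sum_jh_j\qquad\text{for every }k.
\end{equation}

Finally, let $J$ be the largest index for which $P$ is $J$-wide. It exists because $d\ge3=g_0$ and $X_j$ is eventually empty. By (B), the global set $X_J$ undercuts $(x,y)$, and its weight is $9L_{J+1}$. The path $P$ is not $(J+1)$-wide, so (C) and the bound on the remainder give $c_{J+1}\ge d-9L_{J+1}$. By~\eqref{eq:clear}, the undercutting local sets have at least this much weight. The total weight is therefore at least $d$.
\end{proof}

\subsection{Total fees in a stable network}
Combining the two results bounds the length of routes for all traffic matrices at once.

\begin{theorem}\label{thm:fees}
For every fixed traffic matrix and $0<b\le a$, every stable network satisfies
\[
\Delta\le2W+2^{17}\,\frac{\ell n}{b}.
\]
\end{theorem}
\begin{proof}
Pairs at distance at most $2$ contribute at most $2W$. By Theorem~\ref{thm:family} and Lemma~\ref{lem:two}, the others contribute at most
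\[
\sum_i\theta_i\,w(S_i)\le\frac{2\ell}b\sum_i\theta_i|S_i|\le2^{17}\,\frac{\ell n}b .\qedhere
\]
\end{proof}

The proof only needs that two users at maximum distance cannot gain by opening channels. Moreover, the family depends on the topology alone, which makes it available to a newcomer who cannot observe the traffic. Suppose that she attaches to $S_i$ with probability proportional to $\theta_i$. Whenever $\Delta>2W+2^{16}\ell n/b$, her expected routing revenue exceeds her expected channel cost.

\section{Efficiency and structure of stable networks}\label{sec:poa}
We now determine the price of anarchy for fixed traffic, and then turn to Zipf traffic. All constants hidden in $O$ and $\Omega$ in this section are absolute.

\subsection{Upper bounds for fixed traffic}
Theorem~\ref{thm:fees} controls the fees. It also limits the revenue that users can lose by closing channels, which lets us bound the number of channels.

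\begin{theorem}\label{thm:upper}
Let $n\ge27$, $\ell>0$ and $0\le b\le a$. For every fixed traffic matrix, every stable network satisfies
\[
\frac{\SC(G)}{\OPT}=O\Big(\frac{\log n}{\log\log n}+\min\Big\{\frac ab,\sqrt n\Big\}\Big).
\]
If the matrix has product form, the ratio is $O(\min\{a/b,\sqrt n\})$.
\end{theorem}
\begin{proof}
We compare each part of the cost with $Z$, using $\ell n\le2Z$ and $aW\le Z$.

\emph{Fees.} Theorem~\ref{thm:fees} gives
\begin{equation}\label{eq:revenue}
b\Delta=O(Z),
\end{equation}
which is trivially true for $b=0$ as well. Thus $a\Delta=O(a/b)\cdot Z$. Next, let $t=\lceil\sqrt n\,\rceil$ and let a user $u$ open all missing channels to $Y_t$. Her revenue does not fall, and everyone is now within distance $t$ of her. Hence $a\cdot\fee(u)\le atW_u+\ell(1+n/t)$. Summing over $u$ gives $a\Delta=O(\sqrt n)\cdot Z$.

\emph{Channels, general traffic.} We use the spanner theorem of Alth\"ofer et al.~\cite{spanner}. For every integer $k\ge1$, the graph $G$ has a spanning subgraph $F$ with at most $2n^{1+1/k}$ edges in which the ends of each edge of $G$ are within distance $2k-1$.

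Let $u$ close all the channels she owns outside $F$. A shortest path from $u$ contains only one edge at $u$, and that edge can be replaced by a path in $F$. So the distances from $u$ grow by at most $2k-2$, and $\fee'(u)-\fee(u)\le(2k-2)W_u$. Summing Lemma~\ref{lem:basic}(iii) over $u$ and using~\eqref{eq:sum}, we get
\[
\ell|E|\le2\ell n^{1+1/k}+(2k-2)aW+b\Delta .
\]
Take $k=\lceil2\ln n/\ln\ln n\rceil$, so that $n^{1/k}\le\sqrt{\ln n}$. By~\eqref{eq:revenue}, $\ell|E|=O(\log n/\log\log n)\cdot Z$.

\emph{Channels, product form.} Let $c$ minimise $\sum_yq_yd(c,y)$, and let $T$ be a shortest-path tree rooted at $c$. Let $u$ close all the channels she owns outside $T$ and, unless she equals or is adjacent to $c$, open a channel to $c$. By the choice of $c$,
\[
\fee'(u)\le N_u\sum_{y\ne u}q_y\big(1+d(c,y)\big)\le W_u+\fee(u).
\]
Summing Lemma~\ref{lem:basic}(iii) over $u$ now gives
\[
\ell|E|\le\ell(n-1)+\ell n+aW+b\Delta=O(Z).\qedhere
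\]
\end{proof}

\subsection{Matching lower bounds}
The two terms in Theorem~\ref{thm:upper} have different causes. The first comes from an excess of channels, as in the high-girth examples of Halevi and Mansour~\cite{halevi}. The second comes from long routes that earn too little to attract a competitor.

\begin{theorem}\label{thm:lower}
Let $n\ge27$, $\ell>0$ and $0\le b\le a$.
\begin{enumerate}
\item[(a)] Some fixed traffic matrix has a stable network with $\SC(G)/\OPT=\Omega(\log n/\log\log n)$.
\item[(b)] Some matrix of product form has a stable network with $\SC(G)/\OPT=\Omega(\min\{a/b,\sqrt n\})$.
\end{enumerate}
Hence both bounds of Theorem~\ref{thm:upper} are tight.
\end{theorem}
\begin{proof}
(a) Let $g\ge3$ be the largest integer with $g^g\le n$, so $g=\Theta(\log n/\log\log n)$. Take an edge-maximal graph on $V$ with maximum degree at most $g$ and no cycle shorter than $g$. By maximality, any two vertices of degree less than $g$ are within distance $g-2$. There are thus at most $g^{g-1}\le n/2$ such vertices. Join the components by bridges. The resulting graph $G$ is connected, has $m\ge gn/4$ edges, and has no cycle shorter than $g$. Choose owners arbitrarily. Put $w_{xy}=2\ell/(a(g-2))$ for adjacent $x,y$, and $w_{xy}=0$ otherwise.

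Suppose that $u$ closes $k$ channels and opens $k'$. She earns nothing before or after, because all other paying pairs stay adjacent. None of her payments gets cheaper. Her original neighbours are at pairwise distance at least $g-2$ in $G-u$. So each new neighbour is at distance less than $(g-2)/2$ in $G-u$ from at most one of them. Hence at least $k-k'$ of the dropped neighbours move away from $u$ by $(g-2)/2$ hops or more. Each of these costs her at least $\ell$, so she does not gain, and $G$ is stable.

We have $\SC(G)\ge\ell m$, while~\eqref{eq:opt} gives
\[
\OPT\le\ell n+\frac{8\ell m}{g-2}\le\frac{12\ell m}{g-2}.
\]

(b) Let $K=\lfloor\min\{a/b,\sqrt n\}\rfloor$. If $K=1$, take $w=0$ and any tree. Otherwise let $L=\lfloor n/(2K)\rfloor\ge1$ and $M=n-1-KL$, so that $KL\ge n/4$ and $n/3\le M\le n$. The network is a tree with a centre $c$, to which we attach $M$ leaves, called senders, and $K$ paths of $L$ vertices each, called legs. Every user other than $c$ owns her channel towards $c$. Each sender pays the far end of each leg at rate $\omega=\ell K/(3an)$, and there is no other traffic. This matrix has product form. Since $b\le a/K$,
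\begin{equation}\label{eq:leg}
a\omega L+b\omega M\le\ell/6+\ell/3=\ell/2 .
\end{equation}

The centre owns nothing, sends nothing and carries every payment, so she cannot gain. Let $u\ne c$ deviate so that she owns $k$ channels. If $k=0$, the network is disconnected.

If $k=1$ and the network is connected, the subtree of $u$ has merely been attached elsewhere, and her revenue is unchanged. If $u$ is a sender, attaching at depth $h$ on a leg changes the sum of her distances to the leg ends by $(K-2)h\ge0$. Attaching to another sender increases this sum.

Let $k\ge2$, and call a leg \emph{touched} if one of her $k$ channels leads to it. A leg that is untouched and does not contain $u$ can be entered only through $c$. Its end is no closer to a sender than before. Payments of other senders to it avoid $u$, because those senders are still adjacent to $c$. If $u$ lies on a leg, she already earns all she can from the payments to its end. Each of the at most $k$ touched legs brings her at most $\ell/2$, by~\eqref{eq:leg}. This does not exceed her extra cost $(k-1)\ell$, so the network is stable.

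Finally, $\SC(G)\ge a\omega MKL\ge\ell Kn/36$. By~\eqref{eq:opt}, $\OPT\le\ell n+2\ell K^2/3\le2\ell n$. The ratio is at least $K/72$.
\end{proof}

Part (a) uses only the cost of channels, and in part (b) we have $a-b\ge a/2$ when $K\ge2$. Both bounds therefore also hold for the net cost of Section~\ref{sec:model}.

\subsection{Diameter and price of anarchy under Zipf traffic}
The proof of Lemma~\ref{lem:two} does not apply to Zipf traffic. By opening channels, a user changes the ranks and may lose revenue that she already had. She may also become the most popular receiver, and payments addressed to her earn her nothing. We first isolate the properties of the traffic that survive a deviation. Put $\mu_G(y)=z_G(y)/H$, and let $\mu_G(S)=\sum_{y\in S}\mu_G(y)$.

\begin{lemma}\label{lem:zipf}
For Zipf traffic in any network $G$ the following hold.
\begin{enumerate}
\item[(i)] If $x\ne y$ are not adjacent, then $w_{xy}\ge\mu_G(y)$.
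\item[(ii)] $\mu_G(V\setminus\{u\})\ge2^{-s}$ for every $u$.
\item[(iii)] Adding edges that are not incident to $y$ does not increase $\mu_G(y)$.
\item[(iv)] If $G'$ is $G$ plus one edge, then $\mu_{G'}(y)\ge3^{-s}\mu_G(y)$ for every $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $k^{-s}$ is non-increasing, the average~\eqref{eq:rank} is non-increasing in both $\alpha(y)$ and $\beta(y)$. Deleting a non-neighbour of $y$ increases neither number, which gives (i). Adding edges away from $y$ decreases neither, which gives (iii). Adding one edge increases each by at most $2$, and $(k+2)^{-s}\ge3^{-s}k^{-s}$, which gives (iv). For (ii), we use $z_G(u)\le1$ to get
\[
\sum_{y\ne u}z_G(y)\ge\sum_{k=2}^nk^{-s}\ge2^{-s}H.\qedhere
\]
\end{proof}

We now bound the diameter of every stable network, which answers the question of~\cite{lcg} with a bound independent of $n$. The proof only tests users who have little revenue to lose, either compared with their fees or in absolute terms.

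\begin{theorem}\label{thm:zipf}
Let $s\ge0$, $\ell>0$ and $0<b\le a$. With Zipf traffic, every stable network has diameter
\[
D\le2700\cdot12^s\cdot\frac ab\Big(1+\frac\ell b\Big)
\]
and satisfies $\SC(G)/\OPT=O\big(12^s(a/b)^2\big)$.
\end{theorem}
\begin{proof}
Put $\gamma=a/b\ge1$, $\lambda=\ell/b$, $\kappa=2^{-s}$ and $t=\lceil20(1+\lambda)/\kappa\rceil$. Then $\lambda\le\kappa t/20$ and $t\le21\cdot2^s(1+\lambda)$. If $n<100\gamma t/\kappa$, the diameter bound follows from $D<n$. So assume that $n\ge100\gamma t/\kappa$. Then
\begin{equation}\label{eq:small}
10\gamma t+\lambda\Big(1+\frac nt\Big)\le\frac{\kappa n}{10}+\frac{\kappa n}{2000}+\frac{\kappa n}{20}<\frac{\kappa n}6 .
\end{equation}

All balls below are taken in $G$. Suppose that a user $u$ only opens channels, producing $G'$. Two users $x,y\ne u$ whose distance drops are not adjacent in $G'$. So Lemma~\ref{lem:basic}(ii) and Lemma~\ref{lem:zipf}(i) give
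\begin{equation}\label{eq:capture}
\rev'(u)\ge\sum_{y\ne u}\mu_{G'}(y)\,\big|\{x\ne u:d'(x,y)<d(x,y)\}\big|.
\end{equation}

\emph{Step 1: a small ball contains half of the users.}
By~\eqref{eq:sum}, some user $u$ has $\rev(u)\le\fee(u)$, and hence $b\cdot\rev(u)-a\cdot\fee(u)\le0$. Let her open all missing channels to $Y_t$. Then $\fee'(u)\le t$, so stability and~\eqref{eq:small} give
\[
\rev'(u)\le\gamma t+\lambda(1+n/t)<\kappa n/6 .
\]
All distances in $G'$ are at most $2t$. By~\eqref{eq:capture} and Lemma~\ref{lem:zipf}(ii), there is a user $c\ne u$ such that fewer than $n/6$ users $x\ne u$ have $d(x,c)>2t$. Thus $A=B(c,2t)$ has at least $5n/6-1\ge n/2$ vertices.

\emph{Step 2: some user in this ball has little revenue.}
A shortest path has at most $4t+1$ vertices in $A$, and $W=n$. Hence $\sum_{v\in A}\rev(v)\le(4t+1)n$, and some $v\in A$ has $\rev(v)\le10t$. Opening channels does not increase her fees. So whenever $v$ opens at most $k$ channels and closes none, stability gives
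\begin{equation}\label{eq:poor}
\rev'(v)\le10t+\lambda k .
\end{equation}

\emph{Step 3: a larger ball receives much of the traffic.}
Let $I=B(c,8t)\setminus\{v\}$ and $F=V\setminus B(c,8t)$. We claim that
\begin{equation}\label{eq:mass}
\mu_G(I)\ge\kappa/2 .
\end{equation}
Suppose not. For each point of $Y_t$ within distance $t-1$ of $F$, choose a closest vertex of $F$. This gives a set $S\subseteq F$ with $|S|\le1+n/t$ such that all of $F$ is within $2t-2$ of $S$. Let $v$ open all missing channels to $S$. For $x\in A\setminus\{v\}$ and $y\in F$,
\[
d'(x,y)\le4t+1+(2t-2)<6t<d(x,y).
\]
No new edge is incident to $I$. By Lemma~\ref{lem:zipf}(ii) and (iii), $\mu_{G'}(F)\ge\kappa-\mu_G(I)>\kappa/2$. Now~\eqref{eq:capture} gives $\rev'(v)\ge(n/2-1)\kappa/2\ge\kappa n/6$. This contradicts~\eqref{eq:poor} and~\eqref{eq:small}, and proves~\eqref{eq:mass}.

\emph{Step 4: no user is far from $c$.}
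Let $(x_0,\dots,x_r=c)$ be a shortest path with $r>18t+1$. Let $v$ open one channel, to $x_0$. For every integer $i$ with $0\le i<(r-18t-1)/2$, we have $x_i\notin A$, and every $y\in I$ satisfies
\[
d'(x_i,y)\le i+1+10t<r-i-8t\le d(x_i,y).
\]
By Lemma~\ref{lem:zipf}(iv) and~\eqref{eq:mass}, $\mu_{G'}(I)\ge6^{-s}/2$. So~\eqref{eq:capture} and~\eqref{eq:poor} give
\[
\frac{r-18t-1}{4\cdot6^s}\le10t+\lambda\le11t .
\]
Thus every user is within $63\cdot6^st$ of $c$. It follows that $D\le126\cdot6^st\le2700\cdot12^s(1+\lambda)$, which completes the diameter bound.

\emph{Social cost.} Let $n$ be arbitrary again, and let $T$ be a shortest-path tree of $G$. Its diameter is at most $2D$. A user who closes all the channels she owns outside $T$ therefore has $\fee'(u)\le2D$. Summing Lemma~\ref{lem:basic}(iii) over the users gives $\ell|E|\le\ell(n-1)+2aDn+b\Delta$. Since $\Delta\le Dn$,
\[
\SC(G)\le\ell(n-1)+4aDn .
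\]
The diameter bound gives $aD=O(12^s\gamma^2)(a+\ell)$, and~\eqref{eq:opt} gives $\OPT\ge n(a+\ell)/2$. The claim follows.
\end{proof}

\section{Related work}
Beyond the papers discussed in the introduction, the closest line of research is that on network creation without routing revenue, which is the case $b=0$ of our model. For uniform traffic, Demaine et al.~\cite{demaine} bound the price of anarchy by $2^{O(\sqrt{\log n})}$, and Alimi et al.~\cite{alimi} prove a lower bound of $\Omega(\sqrt{\log n/\log\log n})$. By Theorem~\ref{thm:upper}, it becomes constant at all link prices once intermediaries receive a constant share of the distance cost.

Albers et al.~\cite{albers} introduced traffic weights into that game and gave bounds that depend on the weights. Halevi and Mansour~\cite{halevi} studied users who care only about their distances to a set of friends, and proved bounds of $O(\sqrt n)$ and $\Omega(\log n/\log\log n)$. Our $O(\sqrt n)$ estimate and Theorem~\ref{thm:lower}(a) are the counterparts of those bounds. What is new is that routing revenue brings the upper bound down to the smaller one, for arbitrary weights.

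Deviations that buy links to a dominating set or keep only a shortest-path tree are standard~\cite{albers,demaine}. The hierarchy of crowded and sparse points in Theorem~\ref{thm:family} resembles the clustering by which Elkin and Peleg~\cite{elkin} construct near-additive spanners. They use it to preserve distances with few edges, whereas we use it to shorten each route many times.

Rewards for intermediation appear in the network formation models of Goyal and Vega-Redondo~\cite{goyal} and Bei et al.~\cite{bei}. For PCNs with uniform traffic, Avarikioti, Scheuner and Wattenhofer~\cite{creation} observe that the threat of a second hub limits the fee in a stable star. Theorem~\ref{thm:fees} is a statement of this kind for every topology and every fixed traffic matrix. The problem of a single user who adds links to increase her betweenness or revenue is studied in~\cite{bergamini,ersoy,lcg}.

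\section{Conclusion and Future Work}
We showed that competition for routing fees keeps stable PCNs efficient when channels are opened unilaterally and fees are uniform. If intermediaries receive a constant share of the fees, the worst price of anarchy is (a) $\Theta(\log n/\log\log n)$ for arbitrary fixed traffic, (b) constant for traffic of product form, and (c) constant for degree-rank Zipf traffic with any fixed exponent. In case (a), the fees stay within a constant factor of the optimal cost, so the unbounded loss is due to superfluous channels alone.

Several questions remain. Our constants are large, and we do not know whether the dependence on $s$ in Theorem~\ref{thm:zipf} is necessary. Our bounds apply to every stable network, but we have not shown that one exists for all parameters and traffic patterns. Finally, it would be valuable to know whether Theorem~\ref{thm:fees} survives when users set their own fees, when capacities are limited, or when a channel needs the consent of both parties.

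\end{document}
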